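# ETH-Tight Bounds for Conditioning Nonnegative Unimodal Variables on a Sum–Product Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Ramsundar and Russell gave a sampler for independent variables with an observed sum. They proposed extending it to binary operation trees and left the cost of the extension open. We study trees of additions and multiplications in which each variable occurs once and the independent priors are unimodal step densities on $[0,\infty)$. The cost is governed by the degree $d$ of the tree. Approximate posterior sampling is NP-hard even for a sum of products with monotone priors, and it needs time $2^{\Omega(d)}$ under the randomized exponential time hypothesis (ETH). We give a matching sampler. On inputs of $N$ bits it has total variation error $\epsilon$ and runs in time $2^{O(d)}\mathrm{poly}(N,1/\epsilon)$, for every positive observation of positive density, however unlikely. If the observation is drawn from the model and the error is averaged over it, polynomial time suffices at every degree.

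## 1 Introduction

Inference in Bayesian networks often requires conditioning on a deterministic function of many continuous variables. Such evidence has probability zero, so rejection sampling fails. For addition, Li, Ramsundar and Russell [13] introduced an importance sampler, DYSC, with linear expected running time and finite variance. They suggested extending it to trees of invertible binary operations, and left the analysis open. They also proved NP-hardness for continuous sums. That proof uses priors with two sharp peaks, and it concerns finding a point of high prior density.

We ask how well any sampler can do on trees when each prior has only one peak. A *sum–product tree* $f$ is a binary tree with $k\ge2$ distinct variables at its leaves and $+$ or $\times$ at each internal node. Its *degree* $d$ is its degree as a polynomial. Positive weights can be absorbed into the priors.

**Problem 1** (Sampling given the output of a tree)**.** *We are given a sum–product tree $f$, a rational $s>0$, and independent variables $X_1,\dots,X_k\ge0$. Each $X_i$ has a step density $p_i$ with finitely many rational breakpoints and heights, nondecreasing up to a mode $m_i$ and nonincreasing after it. Sample from the posterior given $f(X)=s$, assuming that $f(X)$ has positive density at $s$.*

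To fix the meaning of the posterior, write $x'=(x_1,\dots,x_{k-1})$ and $f=A(x')x_k+B(x')$. Take $p_k$ left-continuous, and put

$$\pi_s(x')=\frac1{A(x')}\,p_k\!\left(\frac{s-B(x')}{A(x')}\right)\prod_{i<k}p_i(x_i),\qquad g(s)=\int\pi_s(x')\,dx'.$$

Then $g$ is the density of $f(X)$. The posterior draws $X'$ from $\pi_s/g(s)$ and sets $X_k=(s-B)/A$. Error is measured in total variation, real outputs are revealed bit by bit, and $N$ is the input length in bits.

We prove three results about Problem 1.

- It is NP-hard, and it requires time $2^{\Omega(d)}$ under the randomized ETH (Sec. 3). So, unless NP = RP, no extension of DYSC to trees has both polynomial running time and polynomial relative variance.
- It can be solved with error $\epsilon$ in time $2^{O(d)}\mathrm{poly}(N,1/\epsilon)$ (Sec. 4). Under the same hypothesis, the degree can therefore be logarithmic in $N$, and no larger, if we want a polynomial worst-case guarantee.
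- It can be solved in time $\mathrm{poly}(N,1/\epsilon)$ for every degree, if $s$ is drawn from $g$ and the error is averaged over $s$ (Sec. 5).

## 2 Background and Previous Approaches

For sums, approximation schemes for knapsack counting [6] estimate $P(\sum X_i\le s)$ with small relative error, and Li and Shi [12] extended them to general independent integer variables. These methods, like those of Halman et al. [7], compress a *monotone* function by rounding its values geometrically. We use that device too. Our difficulty is that equality evidence calls for a density, and this density can have exponentially many peaks. DeSalvo [5] samples exactly under equality constraints by rejection, at a cost that depends on the acceptance probability.

For nonlinear expressions, PaCAL [11] propagates densities numerically. Bandukara et al. [1] compute them exactly by a method that is doubly exponential in the number of variables. De and Servedio [4] approximate threshold probabilities of fixed-degree polynomials with additive error. We know of no earlier relative-error guarantee or degree-based lower bound for Problem 1.

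We borrow several standard tools:

- the slice representation of a density [14];
- generalized unimodality [15];
- geometric histograms [2] and dynamic programming for optimal histograms [9];
- the reduction from sampling to counting [10].

We also use Prékopa's theorem [16]: integrating out some of the variables of a log-concave function leaves a log-concave function.

## 3 How Hard is a Sum of Products?

The randomized ETH asserts that, for some $c>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $2^{cv}$. Combine the sparsification lemma [8] with the textbook reduction [3]. The hypothesis then implies that SUBSET-SUM, on $n$ positive integers with total $S$, needs time $2^{\Omega(n+\log S)}$.

A product of monotone variables is almost always tiny. However, if the evidence forces a sum of such products to be large, the cheapest explanation sets some of them to their maximum and leaves the others near zero. Each product then acts as a switch. The first lemma makes this quantitative.

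**Lemma 1.** *Let $d$ be a positive multiple of $100$ and $\eta=2^{-d/100}$. Let $Y$ be a product of $d$ independent variables, each equal to $1$ with probability $1/2$ and otherwise uniform on $[0,1]$. Then $P(Y\le\eta)\ge1/2$, and $\mathbb E\,2^{dY}\le C$ for an absolute constant $C$. On $(\eta,1)$, the density $\psi$ of $Y$ satisfies $2^{dy}\psi(y)\le e^3d$.*

*Proof.* The first claim follows from Markov's inequality and $\mathbb EY=(3/4)^d$.

Put $t=\ln(1/y)$. A product of $j$ uniform variables has density $t^{j-1}/(j-1)!$, so

$$\psi(y)=2^{-d}\sum_{j\ge1}\binom dj\frac{t^{j-1}}{(j-1)!}\le d\,2^{-d}\sum_{i\ge0}\frac{(dt)^i}{(i!)^2}\le d\,2^{-d}e^{2\sqrt{dt}}.$$

Since $(1-y)\ln2\ge\min(t,1)/3$,

$$2^{dy}\psi(y)\le d\exp\!\big(2\sqrt{dt}-d\min(t,1)/3\big).$$

The exponent is at most $3$ for $t\le1$, and at most $-2d/15$ for $1\le t\le d/100$. This covers $(\eta,1)$.

The atom at $1$ contributes $1$ to $\mathbb E\,2^{dY}$. The two ranges of $t$ contribute at most $\int_0^\infty e^{2\sqrt x-x/3}dx$ and $de^{-2d/15}$. The event $Y\le\eta$ contributes at most $2^{d\eta}$. All four terms are bounded. □

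**Theorem 1.** *Restrict Problem 1 to sums of products whose priors have at most two steps and are nondecreasing on their supports. Allow error $1/2$.*

*(a) There is no randomized polynomial-time algorithm unless NP = RP.*

*(b) Under the randomized ETH, there is $c>0$ such that no algorithm runs in time $2^{cd}\mathrm{poly}(N)$.*

*Proof.* Take positive integers $b_1,\dots,b_n$ with total $S$, and a target $T\le S$. We try each possible size $r$ of a solution. With $d$ to be chosen and $\eta$ as in Lemma 1, set

$$q=dS,\qquad w_j=1+b_j/q,\qquad s_0=r+T/q,\qquad \tau=4n\eta.$$

Let the $X_{ji}$ be i.i.d., each an equal mixture of the uniform laws on $[0,1]$ and $[1-\eta/d,1]$. Let the last variable $U$ be uniform on $[0,2\tau]$. The instance is

$$f=\Phi+U,\qquad \Phi=\sum_{j=1}^nw_j\prod_{i=1}^dX_{ji},\qquad s=s_0+\tau.$$

The posterior of the $X_{ji}$ is their prior conditioned on the event $\mathcal E=\{|\Phi-s_0|\le\tau\}$.

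For the analysis, round up to $1$ every variable drawn from the second mixture component. The products become independent copies $Y_j$ of the variable in Lemma 1. Each increases by at most $\eta$, so $\Phi^\circ=\sum w_jY_j$ satisfies $0\le\Phi^\circ-\Phi\le\tau/2$. We will ensure that $3\tau<1/q$.

Suppose that a solution of size $r$ exists. If $Y_j=1$ on that solution and $Y_j\le\eta$ elsewhere, then $0\le\Phi^\circ-s_0\le\tau/2$, and $\mathcal E$ holds. Hence

$$P(\mathcal E)\ge2^{-dr}2^{-n}.$$

Call an outcome *bad* if $\mathcal E$ holds and some $Y_j$ lies in $(\eta,1)$. On $\mathcal E$ we have $|\Phi^\circ-s_0|\le2\tau$. Thus $\sum Y_l\ge r-2\tau-1/d\ge r-2/d$, which gives

$$1\le4\cdot2^{-dr}\prod_l2^{dY_l}.$$

Given the other products, $Y_j$ is confined to an interval of length $4\tau$. Take expectations in the last inequality over the bad event for each $j$. Lemma 1 yields

$$P(\text{bad})\le n\cdot4\cdot2^{-dr}\cdot C^{n-1}\cdot e^3d\cdot4\tau.$$

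Therefore $P(\text{bad}\mid\mathcal E)\le16e^3nd\tau(2C)^n$. Some $d=O(n+\log S)$ makes this at most $1/4$ and also gives $3\tau<1/q$.

Consider an outcome in $\mathcal E$ that is not bad. The set $J=\{j:Y_j=1\}$ can be read from the sample, because each product is within $\eta$ of $0$ or $1$. It satisfies $|\sum_Jw_j-s_0|<3\tau<1/q$. By integrality,

$$|J|q+\sum_Jb_j=rq+T.$$

Since $q>S$, this forces $\sum_Jb_j=T$.

A sampler with error $1/2$ thus reveals a solution with probability at least $1/4$, and solutions can be checked. The instance has degree $d$ and size $\mathrm{poly}(d)$, so both claims follow. □

**Importance samplers.** Suppose that a proposal has importance weights with mean $1$ and second moment at most $V$. By the Cauchy–Schwarz inequality, it gives probability at least $9/(16V)$ to the samples that reveal a solution. The lower bounds therefore apply to the product of $V$ and the time per draw, however the proposal is scaled or adapted.

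## 4 BISECT: A Sampler for Arbitrary Evidence

The natural approach is to pass histograms up the tree. A fixed grid is inadequate, because the evidence may sit on a sharp edge of $g$, and there are exponentially many candidate positions for such an edge. We use adaptive histograms with relative error. The main task is to show that $2^{O(d)}$ times polynomially many bins are enough.

Say that $h\ge0$ is an *$(\epsilon,\beta)$-approximation* of $g$ if

$$|h-g|\le\epsilon g+e\quad\text{for some }e\ge0\text{ with }\textstyle\int e\le\beta.$$

Given a routine that computes such histograms, Alg. 1 locates a sample by repeated halving. The parameters $\Gamma$, $\omega$ and $\ell$ are set below.

**Algorithm 1:** BISECT

1. Set $Q\leftarrow[0,\Gamma]^k$.
2. Repeat $\ell$ times, cycling through the coordinates:
   - Halve $Q$ in the current coordinate into $Q_0$ and $Q_1$.
   - For each half of positive prior probability, compute a histogram $h_j$ for $f(X)$ given $X\in Q_j$. Set $\nu(Q_j)=P(X\in Q_j)\int_{s-\omega}^sh_j$. A half of probability zero gets $\nu=0$.
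   - Replace $Q$ by $Q_j$ with probability proportional to $\nu(Q_j)$.
3. Draw $X'$ from the priors restricted to $Q$, and set $X_k=(s-B)/A$.

### 4.1 Basic estimates

Let $f_v$ be the polynomial at node $v$, and let $g_v$ be the density of $f_v(X)$. Fix a power of two $\Gamma=2^{\mathrm{poly}(N)}$ that bounds the following quantities:

- the nonzero breakpoints, heights and step lengths of the priors, and their reciprocals;
- every $f_v$ and its partial derivatives, on the box $\prod_i[0,\max X_i]$.

**Lemma 2.** *For every node $v$, measurable $S\subset\mathbb R$ and $0<\delta\le1$,*

$$P(f_v(X)\in S)\le k\Gamma\delta+\Gamma|S|\delta^{-k}.$$

*Proof.* Choose a leaf $i$ below $v$. With probability at least $1-k\Gamma\delta$, all the other variables are at least $\delta$. Given those variables, $f_v$ is affine in $X_i$ with slope at least $\delta^k$. □

Thus sets of length $2^{-\mathrm{poly}(N,\log(1/\beta))}$ have probability at most $\beta$.

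Draw $V_i$ uniformly from $(0,p_i(X_i))$. Given $V_1,\dots,V_k$, the vector $X$ is uniform on a box $\prod[a_i,b_i]$. By unimodality, this box contains $m=(m_1,\dots,m_k)$. We call it a *slice*. The prior is a finite mixture of slices.

### 4.2 Geometry of a box

In this subsection $X$ is uniform on a box $\prod[a_i,b_i]$ in the nonnegative orthant. Write

$$a_v=f_v(a),\qquad R_v=f_v(b)-a_v,\qquad Z_v=f_v(X)-a_v,\qquad\Delta=2^{24d}.$$

**Definition 1.** *A nonnegative random variable with distribution function $F$ has* order $\alpha$ up to $\rho$ *if $F(z)/z^\alpha$ is nondecreasing on $(0,\rho]$.*

**Lemma 3.** *Let $F$ be the distribution function of $Z_v$. The density of $Z_v$ is $\gamma(z)F(z)/z$, where $\gamma$ is nonincreasing with values in $[0,k]$. The density divided by $z^{k-1}$ is nonincreasing on $(0,\infty)$. Moreover, $Z_v$ has order $2/3$ up to $R_v/\Delta$.*

*Proof.* In terms of independent uniform variables $U_i$ on $[0,1]$,

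$$Z_v=\sum_I\kappa_I\prod_{i\in I}U_i,\qquad\kappa_I\ge0,\quad1\le|I|\le d,\quad\sum_I\kappa_I=R_v.$$

Put $U_i=e^{-t_i}$. Then $\ln Z_v$ is convex in $t$, and $t$ has a log-concave density. By Prékopa's theorem, $\ln F(e^y)$ is concave in $y$. Let $\gamma(e^y)$ be its right derivative. This gives the formula for the density.

Multiplying all the $U_i$ by $\lambda\le1$ multiplies $Z_v$ by at most $\lambda$, so $F(\lambda z)\ge\lambda^kF(z)$. Hence $\gamma\le k$, and $\gamma(z)F(z)/z^k$ is nonincreasing.

Let $\sigma_i=\sum_{I\ni i}\kappa_I/R_v$. These numbers lie in $[0,1]$ and sum to at most $d$. The arithmetic–geometric mean inequality gives $Z_v/R_v\ge\prod U_i^{\sigma_i}$, so

$$\mathbb E(Z_v/R_v)^{-3/4}\le\prod_i(1-3\sigma_i/4)^{-1}\le4^d.$$

It follows that $F(R_v/\Delta)\le4^d\Delta^{-3/4}=\Delta^{-2/3}$, whereas $F(R_v)=1$. By concavity, $\gamma\ge2/3$ below $R_v/\Delta$. □

**Lemma 4.** *If independent $Z,Z'$ have orders $\alpha>0$ and $\alpha'\ge0$ up to $\rho$, then $Z+Z'$ has order $\alpha+\alpha'$ up to $\rho$.*

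*Proof.* For $z\le\rho$ and $\lambda\le1$, condition first on $Z'$ and then on $Z$:

$$P(Z+Z'\le\lambda z)\le\lambda^\alpha P(Z+Z'/\lambda\le z)\le\lambda^{\alpha+\alpha'}P(Z+Z'\le z).\qquad\square$$

Let $r_v$ be the largest $\rho$ such that $Z_v$ has order $1$ up to $\rho$, or $0$ if there is none. Thus $\gamma\ge1$ before $r_v$ and $\gamma<1$ after it. The density of $f_v(X)$ is nonincreasing beyond $a_v+r_v$, so a small $r_v$ permits a sharp peak. The next lemma shows that sharp peaks occur only near a few points, which are *the same for all slices*.

Put $c_v=f_v(m)$. For a leaf let $E_v=\{c_v\}$. For a node with children $u,w$, define

$$E_v=\begin{cases}(E_u+c_w)\cup(c_u+E_w)&\text{at a sum},\\ c_wE_u\cup c_uE_w\cup\{0\}&\text{at a product}.\end{cases}$$

Then $|E_v|\le2k$.

**Lemma 5.** *For every slice and every node, $\operatorname{dist}(a_v,E_v)\le Kr_v$, where $K=k2^d\Delta$.*

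*Proof.* We prove $\operatorname{dist}(a_v,E_v)\le K_vr_v$ by induction. At a leaf, $r_v=R_v$, so $K_v=1$ works.

*Sums.* Assume $R_u\ge R_w$. Every nonnegative variable has order $0$, so Lemma 4 gives $r_v\ge r_u$. Both $Z_u$ and $Z_w$ have order $2/3$ up to $R_w/\Delta$, so it also gives $r_v\ge R_w/\Delta$. Since $0\le c_w-a_w\le R_w$,

$$\operatorname{dist}(a_v,E_v)\le K_ur_u+R_w\le(K_u+\Delta)r_v.$$

*Products.* If $a_v=0$, the distance is zero. Otherwise assume $R_u/a_u\ge R_w/a_w$. We have

$$Z_v=a_uZ_w+(a_w+Z_w)Z_u.$$

Given $Z_w$, this has order $1$ up to $a_wr_u$. Mixtures preserve order, so $r_v\ge a_wr_u$.

Next put $\rho=\min(1,R_w/a_w)/\Delta$. Both $Z_u/a_u$ and $Z_w/a_w$ have order $2/3$ up to $\rho$. Since $(e^y-1)/y$ increases, $\ln(1+Z_u/a_u)$ and $\ln(1+Z_w/a_w)$ have order $2/3$ up to $\ln(1+\rho)$. Their sum is $\ln(1+Z_v/a_v)$, which therefore has order $4/3$ on that range. The function $(\ln(1+z))^{4/3}/z$ is nondecreasing on $(0,1/3]$. Hence $Z_v/a_v$ has order $1$ up to $\rho$, that is, $r_v\ge a_v\rho$.

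If $R_w\ge a_w$, then $\operatorname{dist}(a_v,E_v)\le a_v\le\Delta r_v$. Otherwise $c_w\le2a_w$, and

$$\operatorname{dist}(a_v,E_v)\le a_uR_w+c_wK_ur_u\le(\Delta+2K_u)r_v.$$

A path from a leaf to the root has fewer than $k$ internal nodes, and fewer than $d$ of them are products. Thus $K_v\le K$. □

### 4.3 Size and Runtime Bounds

We return to general unimodal priors.

**Lemma 6.** *Every $g_v$ has an $(\epsilon,\beta)$-approximation that is a step function with at most $M=2^{O(d)}\mathrm{poly}(N,1/\epsilon,\log(1/\beta))$ breakpoints.*

*Proof.* By Lemma 2, we can discard neighborhoods of the points of $E_v$, of radius $2^{-\mathrm{poly}(N,\log(1/\beta))}$, losing mass at most $\beta/3$. Cut the rest of $[0,\Gamma]$ geometrically into intervals $J$ with

$$|J|\le\frac{\operatorname{dist}(J,E_v)}{k(K+1)}.$$

This takes $K\cdot\mathrm{poly}(N,\log(1/\beta))$ intervals.

Fix $J$ and a slice. On that slice, $f_v(X)$ has density $\gamma\varphi$ at $y$, where $z=y-a_v$ and $\varphi=F(z)/z$. We take $\varphi=0$ for $z\le0$. There are three cases, according to the position of $\mu=a_v+r_v$.

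1. *$\mu$ lies to the right of $J$.* On $J$, the function $\varphi$ is nondecreasing, and $\gamma\in[1,k]$ is nonincreasing. So $\gamma\varphi=k\varphi-(k-\gamma)\varphi$ is a difference of two nonnegative nondecreasing functions, each at most $k\gamma\varphi$.
2. *$\mu$ lies to the left of $J$.* The density is nonincreasing on $J$.
3. *$\mu\in J$.* Lemma 5 gives $\operatorname{dist}(J,E_v)\le(K+1)r_v$, so $|J|\le r_v/k$. Thus $z\ge(k-1)|J|$ throughout $J$. By Lemma 3, the density multiplied by $e^{-y/|J|}$ is nonincreasing on $J$.

Averaging over slices gives, on $J$,

$$g_v(y)=G_1(y)-G_2(y)+e^{(y-\inf J)/|J|}G_3(y).$$

Here $G_1$ and $G_2$ are nondecreasing, $G_3$ is nonincreasing, and $0\le G_j\le kg_v$.

The set $\{g_v>T\}$ has length at most $1/T$. By Lemma 2, some $T=2^{\mathrm{poly}(N,\log(1/\beta))}$ makes its probability at most $\beta/(9k)$. Cap each $G_j$ at $kT$, and replace values below $\beta/(15\Gamma)$ by zero. Round the remaining values, and the exponential factor, down to powers of $1+\epsilon/(4k)$.

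By monotonicity, this produces polynomially many steps on $J$. Rounding costs at most $\epsilon g_v$ pointwise. Over all the intervals, the cap and the cutoff each cost at most $\beta/3$ in total. Finally, take the positive part. □

**Lemma 7.** *A step function that is an $(\epsilon,\beta)$-approximation of $g$ can be computed deterministically in time $2^{O(d)}\mathrm{poly}(N,1/\epsilon,\log(1/\beta))$.*

*Proof.* We first make the tree shallow. Consider a maximal block of additions with $k'$ leaves below it. By Kraft's inequality, it can be regrouped so that an operand with $k_j$ leaves lies at depth at most $\lceil\log_2(k'/k_j)\rceil$ in the block. A path meets at most $d$ blocks and $d-1$ products. The height is now at most $\log_2k+2d$, and $f$ is unchanged.

At each leaf use the prior itself. Now suppose that the children of $v$ have $(\epsilon,\beta)$-approximations $h_u,h_w$, with $\epsilon,\beta\le1/32$. We construct a $(32\epsilon,32\beta)$-approximation at $v$.

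*Combining.* Expanding the product shows that $h_u\otimes h_w$ is a $(3\epsilon,5\beta)$-approximation of $g_u\otimes g_w$. Its image under the operation at $v$ therefore approximates $g_v$ equally well. This image is a weighted sum, over pairs of steps, of densities of the sum or product of two uniform variables. Each such density is explicit and unimodal: it is a trapezoid in $y$ or in $\ln y$, possibly with an infinite side.

Round each density geometrically, discarding negligible mass at very small and very large heights. We obtain a rational step function $H$ that is a $(4\epsilon,6\beta)$-approximation of $g_v$. Its size is polynomial in the sizes of $h_u$ and $h_w$, in $1/\epsilon$, and in $\log(1/\beta)$. If $e_H$ is its additive error term, then

$$g_v\le2H+2e_H,\qquad H\le\tfrac32g_v+e_H.\tag{1}$$

*Compressing.* Consider the nonnegative step functions with at most $2M+2$ breakpoints, all of them breakpoints of $H$. Among these, choose $h_v$ to minimize

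$$\int\big(|h_v-H|-10\epsilon H\big)_+.$$

On a run of consecutive steps of $H$, the cost is convex and piecewise linear in the chosen height. So the minimum can be found by dynamic programming over runs.

To bound the minimum, let $h^*$ be the function from Lemma 6, with additive error term $e^*$. By (1),

$$|h^*-H|\le5\epsilon g_v+e^*+e_H\le10\epsilon H+e^*+(1+10\epsilon)e_H.$$

Replace $h^*$ by $H$ on each step of $H$ that contains a breakpoint of $h^*$, and by zero outside the span of $H$. The result is an admissible function of cost at most $15\beta$. Using (1) again, the minimizer is a $(19\epsilon,29\beta)$-approximation of $g_v$, as required.

*Total cost.* We start with both error parameters divided by $32^{\mathrm{height}}\le k^52^{10d}$. Compression keeps the number of steps within the bound of Lemma 6 at every node. At each level, the bit length of the numbers grows by at most a constant factor plus a polynomial term. It therefore stays within the stated bound too. □

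### 4.4 Correctness Proofs

It remains to pass from a narrow interval to exact evidence. A *cell* is a product of steps of positive height, one from each prior.

**Definition 2.** *The value $s$ is* $L$-regular *if $s>2^{-L}$, $g(s)\ge2^{-L}$, and no cell has a lower corner $a$ with $s-2^{-L}\le f(a)<s$.*

**Lemma 8.** *(a) In Problem 1, $s$ is $L$-regular for some $L=\mathrm{poly}(N)$.*

*(b) If $s\sim g$, then $s$ is $L$-regular with probability at least $1-\epsilon$, for some $L=\mathrm{poly}(N,\log(1/\epsilon))$.*

*(c) There is $\omega=2^{-\mathrm{poly}(N,L,\log(1/\epsilon))}$ such that every $L$-regular $s$ satisfies $\|\pi_y-\pi_s\|_1\le\epsilon g(s)$ for almost all $y\in[s-\omega,s]$.*

*Proof.* (a) The values of $f$ at corners of cells are rationals of polynomial bit length. Each either equals $s$ or differs from it by at least $2^{-\mathrm{poly}(N)}$. Since $g(s)>0$, some cell has corners satisfying $f(a)<s<f(b)$. The point of its diagonal where $f=s$ is at distance at least $2^{-\mathrm{poly}(N)}$ from every face. So $\pi_s\ge2^{-\mathrm{poly}(N)}$ on a cube of side $2^{-\mathrm{poly}(N)}$ around the projection of that point.

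(b) There are at most $2^N$ cells, so Lemma 2 handles the first and third conditions. The second fails with probability at most $\Gamma2^{-L}$.

(c) Let $\omega\le2^{-L-1}$ and $\delta\le1$. First consider the region $x_j<\delta$, for some $j<k$. Its intersection with a cell is empty or is a box with the same lower corner $a$. If $f(a)\ge s$, this box contributes nothing for $y<s$. Otherwise, Lemma 3 bounds the density of $f$ on the box by $k/(y-f(a))\le k2^{L+1}$. Therefore

$$\int_{x_j<\delta}\pi_y\le k2^{L+1}\Gamma\delta$$

for almost all $y\in[s-\omega,s]$. Left-continuity of $p_k$ and Fatou's lemma give the same bound at $y=s$.

In the remaining region, $A\ge\delta^k$. There $\pi_y(x')=\pi_s(x')$ unless $f(x',t)\in[s-\omega,s]$ for a breakpoint $t$ of $p_k$. The polynomial $f(\cdot,t)$ either vanishes identically or has a partial derivative of at least $\delta^k/\Gamma$ throughout this region. So the exceptional $x'$ have prior probability at most $N\Gamma^2\omega\delta^{-k}$. Altogether,

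$$\|\pi_y-\pi_s\|_1\le k^22^{L+2}\Gamma\delta+N\Gamma^3\omega\delta^{-2k}.$$

Choose $\delta$, and then $\omega$, to make this at most $\epsilon2^{-L}$. □

Take $\epsilon\le1/2$, and let $\mathcal E_s=\{s-\omega\le f(X)\le s\}$. For regular $s$, part (c) shows that $P(\mathcal E_s)$ is within a factor $1\pm\epsilon$ of $\omega g(s)$. It also shows that the law of $X'$ given $\mathcal E_s$ is within $\epsilon$ of the posterior. Define the estimation error in round $t$ of Alg. 1 by

$$e_t(s)=\sum_Q\big|\nu(Q)-P(X\in Q,\ \mathcal E_s)\big|,$$

where the sum runs over all the boxes of that round.

**Lemma 9.** *For some $\ell=\mathrm{poly}(N,L,\log(1/\epsilon))$, the error of Alg. 1 at every $L$-regular $s$ is at most*

$$2\epsilon+\sum_{t=1}^\ell e_t(s)/P(\mathcal E_s).$$

*Proof.* Suppose first that all the weights $\nu$ are exact. The final box then has the correct law given $\mathcal E_s$. The final draw is also correct, unless the box contains prior mass both inside and outside $\mathcal E_s$. On such boxes, $f$ is within $k\Gamma$ times the side length of $s$ or $s-\omega$. By Lemma 2, polynomially many halvings make their total probability at most $\epsilon\omega2^{-L-1}\le\epsilon P(\mathcal E_s)$.

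For nonnegative vectors $x,\hat x$, the total variation distance between their normalizations is at most $\|x-\hat x\|_1/\|x\|_1$. We can therefore couple the exact and actual procedures so that they first disagree in round $t$ with probability at most $e_t(s)/P(\mathcal E_s)$. □

**Theorem 2.** *Problem 1 can be solved with error $\epsilon$ in time $2^{O(d)}\mathrm{poly}(N,1/\epsilon)$. In the same time, $g(s)$ can be computed deterministically to within a factor $1\pm\epsilon$.*

*Proof.* Take $L$ from Lemma 8(a). Restricting a prior to an interval leaves a unimodal step density, so Lemma 7 applies to every box in Alg. 1. Use it with relative error $\epsilon/\ell$ and additive error $\epsilon\omega2^{-L-1}/\ell$. Summing over the boxes of a round gives $e_t(s)\le2(\epsilon/\ell)P(\mathcal E_s)$. By Lemma 9, the sampling error is at most $4\epsilon$.

For the unrestricted priors, $\omega^{-1}\int_{s-\omega}^sh$ is within a factor $1\pm O(\epsilon)$ of $g(s)$. Rescale $\epsilon$. □

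## 5 Typical Evidence

The reduction in Sec. 3 uses an extremely unlikely observation. We now show that some such choice is necessary. After discarding a small amount of probability, all the slices can be described relative to a single center, with no dependence on the degree.

**Lemma 10.** *For $0<\beta<1$, one can compute in polynomial time a number $c$ such that*

$$P\big(|f(X)-c|>K'(f(X)-f(a))\big)\le\beta,\qquad K'=(k/\beta)^{O(1)}.$$

*Here $a$ is the lower corner of the random slice. The same holds for every subtree.*

*Proof.* Put $\xi_i=\min(1,X_i/m_i)$, with $\xi_i=1$ if $m_i=0$. Let $m\xi$ be the coordinatewise product. Set $\theta=1/(8k^2)$ and $\Lambda=\lceil\ln(8k/\beta)\rceil$.

*Choosing the center.* We mark nodes from the bottom up. Let $\tilde f_v$ be $f_v$ with every marked proper descendant replaced by $0$, and put $\tilde c_v=\tilde f_v(m)$. If $\tilde c_v>0$, define

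$$Y_v(\xi)=\tilde f_v(m\xi)/\tilde c_v,\qquad\sigma_{vi}=\partial_iY_v(1,\dots,1).$$

Call leaf $i$ *active at $v$* if $\sigma_{vi}\min(1-\xi_i,\tfrac12)\ge\theta$. If $\tilde c_v=0$, no leaf is active. Mark $v$ if the expected number of active leaves is at least $\Lambda$. These decisions depend only on the priors, and they take polynomial time. Let $c$ be $\tilde c_v$ at the root.

Leaves are never marked. A leaf active at $v$ must be active at an unmarked child of $v$, because $\sigma_{vi}$ cannot increase toward the root. So at every node, the expected number of active leaves is at most $2\Lambda$.

When activity is possible, it is an event $\xi_i\le x$ with $1/2\le x<1$. Since $p_i$ is nondecreasing below its mode,

$$\mathbb E[\xi_i^{-1/2}\mid\xi_i\le x]\le2x^{-1/2}<3.$$

Independence gives $\mathbb E\prod_{\text{active}}\xi_i^{-1/2}\le e^{4\Lambda}$. Apply Markov's inequality and a union bound over the nodes. Except with probability $4ke^{-\Lambda}\le\beta/2$, both of the following hold:

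- (i) At every node, $\prod_{\text{active}}\xi_i\ge e^{-10\Lambda}$.
- (ii) Every marked node has an active leaf.

Assume them from now on.

*Deviations below the center.* For $\tilde c_v>0$, put $D_v=\sum_i(1-\xi_i)\partial_iY_v(\xi)$. We claim that

$$1-Y_v\le K_1D_v,\qquad K_1=8ke^{10\Lambda}.\tag{2}$$

Suppose first that $Y_v<1-1/(2k)$. Obtain $\xi'$ by raising the active coordinates to $1$. Since $Y_v$ has nonnegative coefficients,

$$1-Y_v(\xi')\le\sum_{\text{inactive}}\sigma_{vi}(1-\xi_i)\le2k\theta=\frac1{4k}.$$

Using (i),

$$\frac1{4k}\le Y_v(\xi')-Y_v(\xi)\le\sum_{\text{active}}(1-\xi_i)\partial_iY_v(\xi')\le e^{10\Lambda}D_v.$$

So (2) holds with constant $K_1/2$ in this case.

When $Y_v\ge1-1/(2k)$, we use induction. At a leaf the constant is $1$. At a sum, $1-Y_v$ and $D_v$ are the same convex combination of the quantities at the contributing children. At a product,

$$1-Y_v\le(1-Y_u)+(1-Y_w),\qquad D_v\ge Y_v(D_u+D_w).$$

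Each level multiplies the constant by at most $(1-1/(2k))^{-1}$. The total factor is at most $2$, which proves (2).

Let $W_v=\sum_i|X_i-m_i|\,\partial_if_v(X)$. Nonnegativity gives $\tilde c_vD_v\le W_v$, and therefore

$$0\le\tilde c_v-\tilde f_v(m\xi)\le K_1W_v.\tag{3}$$

This also holds when $\tilde c_v=0$. At a marked node, (ii) gives $1-Y_v\ge\theta$, and hence $\tilde c_v\le(K_1/\theta)W_v$.

*Deviations above the center.* View $f_v$ as a polynomial in its maximal marked proper descendants $w$ and its remaining leaves $i$. Its coefficients are nonnegative, so

$$0\le f_v(X)-\tilde f_v(m\xi)\le\sum_wf_w(X)\frac{\partial f_v}{\partial f_w}(X)+\sum_i(X_i-m_i)_+\,\partial_if_v(X).\tag{4}$$

Suppose that $f_w(X)\le K_2W_w$ for all these $w$, with $K_2\ge1$. By the chain rule, the right side of (4) is at most $K_2W_v$. If $v$ is marked, it follows that $f_v(X)\le(K_2+K_1/\theta)W_v$. By induction, $K_2=1+kK_1/\theta$ serves at every marked node. At the root, (3) and (4) now give

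$$|f(X)-c|\le(K_1+K_2)W_{\mathrm{root}}.$$

Finally, with probability at least $1-\beta/2$, every coordinate satisfies

$$X_i-a_i\ge\frac\beta{2k}(b_i-a_i)\ge\frac\beta{2k}|X_i-m_i|.$$

Also $(X_i-a_i)\partial_if(X)\le f(X)-f(a)$. Thus $W_{\mathrm{root}}\le(2k^2/\beta)(f(X)-f(a))$. □

**Lemma 11.** *A step density $h$ with $\|h-g\|_1\le\beta$ can be computed deterministically in time $\mathrm{poly}(N,1/\beta)$.*

*Proof.* For a node $v$, take $c$ and $K'$ from Lemma 10. Partition the interval from $0$ to the largest value of $f_v$ as follows. One part is a neighborhood of $c$ with probability at most $\beta$, supplied by Lemma 2. The other parts satisfy

$$|J|\le\beta\operatorname{dist}(J,c)/(2kK').$$

Polynomially many parts suffice. Let $\Pi_v$ average a function over each part. We show that $\|\Pi_vg_v-g_v\|_1\le6\beta$. The central part contributes at most $2\beta$.

Fix a slice, and call a noncentral part $J$ *good* if $|J|\le(\beta/k)(\inf J-a_v)$. Every $y$ in any other noncentral part satisfies $K'(y-a_v)<|y-c|$. By Lemma 10, those parts contribute at most $2\beta$ after averaging over slices.

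By Lemma 3, the density of $Z_v$ on the slice is $\phi(z)=z^{k-1}\chi(z)$ with $\chi$ nonincreasing. Integration by parts gives

$$\int z\,|d\phi|\le(k-1)\int\phi\,dz-\int z^k\,d\chi=2k-1.$$

The error on a part is at most its length times the variation of $\phi$ there. So the good parts contribute at most $(\beta/k)(2k-1)\le2\beta$.

Now work up the tree, letting $h_v$ be $\Pi_v$ applied to the image of $h_u\otimes h_w$. The required masses are sums of areas of rectangles cut by lines or hyperbolas. They can be computed, and rounded to a rational probability vector, with total error at most $\beta$. Taking images and averaging are both $L^1$ contractions, so

$$\|h_v-g_v\|_1\le\|h_u-g_u\|_1+\|h_w-g_w\|_1+7\beta.$$

Replace $\beta$ by $\beta/(7k)$. □

**Theorem 3.** *Let $f$ and the priors be as in Problem 1, with any degree. There is an algorithm that reads polynomially many bits of $s$ and runs in time $\mathrm{poly}(N,1/\epsilon)$, whose posterior sampling error, averaged over $s\sim g$, is at most $\epsilon$.*

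*Proof.* Take $L$ from Lemma 8(b), and run Alg. 1 with the histograms of Lemma 11 at accuracy $\beta=\epsilon/\ell$. The histogram of a box does not depend on $s$. Fubini's theorem therefore gives $\int e_t(s)\,ds\le\omega\beta$. For regular $s$ we have $P(\mathcal E_s)\ge\omega g(s)/2$, so

$$\int_{\text{regular}}g(s)\,\frac{e_t(s)}{P(\mathcal E_s)}\,ds\le2\beta.$$

By Lemmas 8(b) and 9, the average error is at most $5\epsilon$. The histograms have heights at most $2^{\mathrm{poly}(N,1/\epsilon)}$. Hence polynomially many bits of $s$ determine the weights with additive error $\epsilon\omega2^{-L-1}/\ell$ per round, which adds at most $\epsilon$. Rescale $\epsilon$. □

## 6 Discussion and Generalization

**Tightness:** Theorems 1 and 2 agree up to the constant multiplying $d$ in the exponent. We have not optimized that constant or the polynomial factors. BISECT establishes a complexity bound, and we make no claim about its practical speed.

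**Priors:** The hard priors are monotone but not log-concave. Theorem 1 therefore leaves room for faster algorithms for narrower families. Our upper bounds are stated for explicit step densities, and we have not treated priors given by an oracle.

**Generalization:** Both upper bounds use nonnegativity. It supplies the log-concavity in Lemma 3 and the derivative comparisons in Lemma 10. With subtraction the lower bound still applies, but we do not know the optimal dependence on the degree.

## 7 Conclusion

For sum–product trees over independent nonnegative variables with unimodal step densities, the degree sets the worst-case cost of conditioning on the output. Time $2^{O(d)}\mathrm{poly}(N,1/\epsilon)$ suffices for every admissible observation, and exponential dependence on $d$ is necessary under the randomized ETH. This limits every extension of dynamic scaling to trees. The obstruction comes from unlikely evidence: on average over observations generated by the model, sampling takes polynomial time.
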